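# A Logarithmic Limit to Inference on Social Interactions with Heterogeneous Beliefs and Independent Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojevnikov and Song (2023) use hindsight regrets to perform inference on one large Bayesian game in which beliefs need only be nearly correct on tail events. We ask how precise any method can be under this restriction. We study a binary game with $n$ players, an unknown intercept, i.i.d. payoff-relevant covariates, and symmetric neighborhoods with sizes of order $d$. The interaction parameter is nonzero and lies in the range where best responses are contractions. We show that no uniformly valid confidence set for it shrinks faster than $\min\{d,1+\ln(n/d)\}^{-1/2}$, even if all beliefs are in fact correct. For finitely supported covariates, we attain this rate whenever $d$ and $n/d$ diverge. If also $d/\ln n\to\infty$, the upper and lower bounds agree in the leading constant on every such network, while the hindsight regret inequalities exclude no nonzero value of the parameter.

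## 1. Introduction

Empirical models of social interactions usually give the players rational expectations about their neighbors. Kojevnikov and Song (2023), henceforth KS, relax this assumption for a single large game. In the general version of their model, subjective and objective probabilities may differ by $\kappa\rho$ on events of subjective probability at most $\rho$. Building on Kalai (2004), KS bound each player's regret after the types are revealed and turn the bound into moment inequalities. The bound vanishes as neighborhoods grow, which suggests that robustness to beliefs costs little in large neighborhoods.

This paper computes the cost in their leading example, binary choice with a linear-in-means payoff. We assume an unknown intercept, i.i.d. payoff-relevant covariates, contractive best responses, and symmetric neighborhoods with sizes between $d$ and $Kd$. The true interaction parameter $\phi_0$ is nonzero. There are three findings.

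First, we determine how wrong a player can be about the average action of her neighbors. If $\kappa=0$, as in the main text of KS, she cannot be wrong at all. If $\kappa>0$ and $(1+\kappa)\rho\le1/2$, as we assume from now on, her largest error is asymptotically $t$ standard deviations of that average. Here $t=\Phi^{-1}((1+\kappa)\rho)-\Phi^{-1}(\rho)$, and $\Phi$ is the standard normal CDF.

Second, these small errors rule out every polynomial rate. A uniformly valid confidence set has diameter at least of order $\min\{d,1+\ln(n/d)\}^{-1/2}$, even when the data come from players with rational expectations. No choice of neighborhood size brings this below order $1/\sqrt{\ln n}$.

Third, the bound is attained when the covariates have finite support and $d,n/d\to\infty$. If also $d/\ln n\to\infty$, the optimal half-length is asymptotically
$$
\frac{|\phi_0|\,t}{U_n}\sqrt{\frac{1-R^2}{R^2}} .
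$$
Here $R^2$ is the limiting share of the variance of an action explained by the player's own covariate, and $U_n\asymp\sqrt{\ln(n/d)}$ is an explicit functional of the network. In this regime the inequalities of KS exclude no nonzero value of the interaction parameter. So their method can be improved to a consistent one, and the display says exactly how far.

The reason for the logarithm is as follows. Expected neighborhood averages vary across players on the scale $d^{-1/2}$, which is also the scale of the permitted errors. For typical players, a stronger interaction is therefore confounded with beliefs that underreact to the neighborhood. The best information comes from players whose neighborhoods lie about $\sqrt{\ln(n/d)}$ standard deviations from the mean.

With rational expectations, the model is of the kind studied by Brock and Durlauf (2001) and Xu (2018). Aradillas-Lopez and Tamer (2008) and Aguirregabiria and Magesan (2020) study identification with incorrect beliefs when many small games are observed.

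The closest results on rates concern the linear-in-means model. Lee (2004), Hayes and Levin (2024), and Wang and Jadbabaie (2025) show that large neighborhoods make peer averages nearly collinear with the intercept, which slows estimation to rates such as $\sqrt{d/n}$. The same collinearity is present here. Those papers have no belief errors, and their rates are polynomial in $n/d$.

Our problem also resembles the approximately linear model of Sacks and Ylvisaker (1978). For convex classes of regression functions, Donoho (1994) characterizes optimal inference, and Low (1997) and Armstrong and Kolesár (2018) establish limits to adaptation. These results do not apply directly, because our regressor is an unobserved equilibrium object that moves with the parameter and with every player's error. The use of extreme observations is in the spirit of identification at infinity (Chamberlain, 1986; Khan and Tamer, 2010), although our covariates may be binary. The proofs use Le Cam's two-point method (see Tsybakov, 2009), the Neyman–Pearson argument, and the truncated second moment method, all of which are standard.

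Section 2 describes the game and the permitted belief errors. Section 3 gives the lower bounds and the confidence set. Section 4 concludes. All proofs are in the Appendices.

## 2. A Large Bayesian Game with Nearly Correct Beliefs

### 2.1. The Setup

Each player $i\in N=\{1,\dots,n\}$ chooses $y_i\in\{0,1\}$. She has a known, nonrandom strategic neighborhood $N(i)\subset N\setminus\{i\}$ of size $d_i\ge1$. Let $d=\min_id_i$ and $A_{ij}=1\{j\in N(i)\}/d_i$. For a vector $y$, write $\bar y_i=(Ay)_i$. The payoff from action 1 minus that from action 0 is
$$
v(X_i)+\phi\,\bar y_i+\eta_i. \tag{2.1}
$$
Player $i$ observes $\eta_i$ and $X=(X_j)_{j\in N}$. The parameter $\theta=(v,\phi)$ lies in
$$
\Theta=\{(v,\phi): v\text{ measurable},\ \|v\|_\infty\le B,\ |\phi|\le\bar\phi\},
$$
with norm $\|\theta\|=\|v\|_\infty\vee|\phi|$.

**Assumption 2.1** (*Network and Types*).

(i) We have $j\in N(i)$ if and only if $i\in N(j)$, and $d_i\le Kd$ for a constant $K$.

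(ii) Under the objective probability $\mathsf P$, the $X_i$ are i.i.d. with law $\pi$, and the $\eta_i$ are i.i.d. and independent of $X$.

(iii) The CDF $F$ of $-\eta_i$ is known and has a positive, bounded, Lipschitz density $f$. Moreover, $\omega:=\bar\phi\|f\|_\infty<1$.

Player $i$ evaluates payoffs with a subjective probability $\mathsf Q_i$. Unless stated otherwise, $\kappa,\rho>0$ are fixed known constants with $(1+\kappa)\rho\le1/2$.

**Assumption 2.2** (*Beliefs*). For each $i$, $\mathsf P\ll\mathsf Q_i$, and the $\eta_j$ are conditionally independent given $X$ under $\mathsf Q_i$. For almost every $X$ and every event $E$ determined by $(\eta_j)_{j\in N(i)}$,
$$
\mathsf Q_i(E\mid X)\le\rho\quad\Longrightarrow\quad|\mathsf P(E\mid X)-\mathsf Q_i(E\mid X)|\le\kappa\rho. \tag{2.2}
$$

This is the restriction in the appendix of KS, stated for complements and for each realization of $X$. KS also exempt a vanishing fraction of the players. That only enlarges the model, so our lower bounds apply to it.

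The researcher observes $X$ and the actions $Y=(Y_i)_{i\in N}$ from a pure strategy Bayesian equilibrium, in which each player $i$ best responds under $\mathsf Q_i$. Let $\mathcal P(\theta)$ be the set of laws of $(X,Y)$ that arise in this way under $\theta$ and Assumptions 2.1 and 2.2. Define
$$
p_i=\mathsf P(Y_i=1\mid X),\qquad e_i=\mathsf E_{\mathsf Q_i}[\bar Y_i\mid X]-\bar p_i,\qquad \sigma_i^2=\sum_jA_{ij}p_j(1-p_j).
$$
We call $e_i$ the *belief error*. Given $X$, the actions are independent, and
$$
p_i=F\big(v(X_i)+\phi(\bar p_i+e_i)\big),\qquad i\in N. \tag{2.3}
$$
Since $\omega<1$, this system has a unique solution $p$ for each $\theta$, $X$ and $e$.

### 2.2. Sharp Bounds for Belief Errors

Below, $c$ and $C$, with or without subscripts, are positive constants that do not depend on $n$, the network, or the beliefs. Recall that $t=\Phi^{-1}((1+\kappa)\rho)-\Phi^{-1}(\rho)$.

**Proposition 2.1.** *Suppose that Assumption 2.1 holds.*

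*(i) If Assumption 2.2 holds with $\kappa=0$, then $(\eta_j)_{j\in N(i)}$ has the same conditional law given $X$ under $\mathsf Q_i$ and $\mathsf P$. In particular, $e_i=0$.*

*(ii) Under Assumption 2.2, $|e_i|\le t\sigma_i/\sqrt{d_i}+C/d$ almost surely.*

*(iii) There is $c_1>0$, and for each $t'\in(0,t)$ there is $d_0$, with the following property. Let $\theta\in\Theta$, let $e$ be a measurable function of $X$, and let $p$ solve (2.3). Suppose that one of the following holds:*

* *(a) $|e_i|\le c_1/\sqrt{d_i}$ for all $i$ and $X$;*
* *(b) $d\ge d_0$ and $|e_i|\le t'\sigma_i/\sqrt{d_i}$ for all $i$ and $X$.*

*Then there are beliefs satisfying Assumption 2.2 and an equilibrium with errors $e$ and choice probabilities $p$. In case (a), each $\mathsf Q_i(\cdot\mid X)$ is within total variation distance $\kappa\rho$ of $\mathsf P(\cdot\mid X)$.*

Thus, to first order, the allowance that the payoff index requires is $|\phi|t\sigma_i/\sqrt{d_i}$. The hindsight regret of KS is
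$$
\lambda_i^{KS}=|\phi|\sqrt{\frac{\ln(1/\rho)}{2d_i}}.
$$
At their recommended $\rho=0.001$ and with $\kappa=1$, we have $t\approx0.212$, and the hindsight regret is more than 17 times the required allowance.

### 2.3. Moment Inequalities from Hindsight Regrets

For $\theta\in\Theta$, let $\mu$ be the unique solution of $\mu=\mathsf E F(v(X_1)+\phi\mu)$, and define
$$
\begin{aligned}
h(x)&=F(v(x)+\phi\mu), & b&=\phi\,\mathsf Ef(v(X_1)+\phi\mu),\\
\sigma^2&=\mathsf E[h(X_1)(1-h(X_1))], & \tau^2&=\operatorname{Var}h(X_1).
\end{aligned}\tag{2.4}
$$
In the main text, these quantities are evaluated at a fixed $\theta_0=(v_0,\phi_0)$.

**Assumption 2.3** (*Benchmark Parameter*). $\|v_0\|_\infty<B$, $0<|\phi_0|<\bar\phi$, and $v_0(X_1)$ is not almost surely constant.

Let $P_0\in\mathcal P(\theta_0)$ be the law of the data under rational expectations. All our lower bounds use the family
$$
\theta_\phi=(v_\phi,\phi),\qquad v_\phi=v_0-(\phi-\phi_0)\mu .
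$$
They therefore apply to any parametrization of $v$ with a free intercept. (The Monte Carlo design of KS has no intercept, so there is no conflict with their simulations.)

At a parameter $(v,\phi)$ with $\phi\neq0$, the inequalities of KS read
$$
1-\frac{\mathsf E[1-F(v(X_i)+\phi\bar Y_i-\lambda_i^{KS})\mid X]}{1-\rho'}\ \le\ p_i\ \le\ \frac{\mathsf E[F(v(X_i)+\phi\bar Y_i+\lambda_i^{KS})\mid X]}{1-\rho'}, \tag{2.5}
$$
where $\rho'=(1+\kappa)\rho$.

**Proposition 2.2.** *Suppose that Assumptions 2.1 and 2.3 hold and $d/\ln n\to\infty$. With $P_0$-probability tending to one, (2.5) holds at $\theta_\phi$ for all $i\in N$ and all $\phi$ with $0<|\phi|\le\bar\phi$.*

Since the inequalities hold player by player, a better choice of instruments would not help.

## 3. Limits of Inference on Large Social Interactions

### 3.1. Lower Bounds

Let $\mathrm{TV}$ denote total variation distance, and set
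$$
\ell=\min\{d,\ 1+\ln(n/d)\}.
$$
The first bound holds at every sample size.

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.3 hold. For each $\epsilon>0$ there is $c_\epsilon>0$, independent of $n$ and the network, such that whenever $|\phi-\phi_0|\le c_\epsilon/\sqrt\ell$, we have $\theta_\phi\in\Theta$ and*
$$
\mathrm{TV}(P,P_0)\le\epsilon\quad\text{for some }P\in\mathcal P(\theta_\phi).
$$
*Hence any confidence set $CS$ that covers $\phi$ with probability at least $1-\alpha$, for all $\theta\in\Theta$ and $P\in\mathcal P(\theta)$, satisfies*
$$
P_0\big(\operatorname{diam}CS\ge2c_\epsilon/\sqrt\ell\big)\ge1-2\alpha-2\epsilon .
$$

The proof uses only case (a) of Proposition 2.1(iii). The bound therefore persists if beliefs must be within $\kappa\rho$ of the truth on all events.

To state the exact constant, let
$$
G=(I-bA)^{-1}A,\qquad\gamma_i^2=d_i\sum_jG_{ij}^2 .
$$
Define $U_n>0$ and $r_n$ by
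$$
\sum_{i\in N}\exp\Big(-\frac{U_n^2}{2\gamma_i^2}\Big)=d,\qquad\quad r_n=\frac{|\phi_0|\,t\,\sigma}{\tau\,U_n}. \tag{3.1}
$$
Appendix A shows that $U_n^2\asymp\ln(n/d)$. With $R^2=\tau^2/(\sigma^2+\tau^2)$, $r_n$ is the expression in the Introduction.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.3 hold, $d/\ln n\to\infty$ and $n/d\to\infty$. Fix $\epsilon\in(0,1)$. For every sequence with $|\phi_n-\phi_0|\le(1-\epsilon)r_n$, there are $P_n\in\mathcal P(\theta_{\phi_n})$, for large $n$, such that $\mathrm{TV}(P_n,P_0)\to0$. Consequently:*

*(i) If $\liminf_n\inf_{\theta\in\Theta}\inf_{P\in\mathcal P(\theta)}P(\phi\in CS)\ge1-\alpha$, then*
$$
\liminf_{n\to\infty}P_0\big(\operatorname{diam}CS\ge2(1-\epsilon)r_n\big)\ge1-2\alpha .
$$

*(ii) Every estimator $\hat\phi$ satisfies*
$$
\liminf_{n\to\infty}\ \sup_{\|\theta-\theta_0\|\le r_n}\ \sup_{P\in\mathcal P(\theta)}P\big(|\hat\phi-\phi|\ge(1-\epsilon)r_n\big)\ge1/2 .
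$$

### 3.2. A Confidence Set Attaining the Bounds

Suppose now that $\pi$ has a known finite support of size $J$, and fix a support point $x_0$.

*A. Selecting Players.* Let $m^\theta=Ap$, where $p$ solves (2.3) with $e=0$. This vector is a function of $X$ and can be computed by iteration. Take a $1/\ell$-net $\Theta_n\subset\Theta$ with at most $(C\ell)^{J+1}$ points, and let $k=\lceil d\ell\rceil$. For $\vartheta\in\Theta_n$, give player $i$ the score
$$
\hat z_i^\vartheta=\sqrt{d_i}\Big(m_i^\vartheta-\frac1n\sum_jm_j^\vartheta\Big).
$$
Among the players with $X_i=x_0$, let $S_+^\vartheta$ consist of the $k$ with the highest scores and $S_-^\vartheta$ of the $k$ with the lowest. Ties are broken by index.

*B. Constructing Moment Inequalities.* For a scale $\bar\sigma\in[0,1/2]$, let
$$
\lambda_i(\phi)=\frac{|\phi|t\bar\sigma+\ell^{-1/4}}{\sqrt{d_i}} .
$$
For a set $S$ of players, consider the inequalities
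$$
\sum_{i\in S}F\big(a+\phi\bar Y_i-\lambda_i(\phi)\big)\le\sum_{i\in S}Y_i\le\sum_{i\in S}F\big(a+\phi\bar Y_i+\lambda_i(\phi)\big). \tag{3.2}
$$

*C. Constructing a Confidence Set.* Let $CS(\bar\sigma)$ consist of those $\phi\in[-\bar\phi,\bar\phi]$ for which a single $a\in[-B,B]$ satisfies (3.2) for all the sets $S_\pm^\vartheta$, $\vartheta\in\Theta_n$. If fewer than $k$ players have $X_i=x_0$, set $CS(\bar\sigma)=[-\bar\phi,\bar\phi]$. For the scale we use either $1/2$ or
$$
\hat\sigma=\min\Big\{\frac12,\ \Big(\frac1n\sum_i(Y_i-\hat h(X_i))^2\Big)^{1/2}+\Big(\frac{\ln n}{d}\Big)^{1/4}\Big\},
$$
where $\hat h(x)$ is the mean action of the players with $X_i=x$.

**Theorem 3.3.** *Suppose that Assumptions 2.1 and 2.3 hold, $\pi$ has finite support, $d\to\infty$ and $n/d\to\infty$. Let $\theta_n\to\theta_0$ in $\Theta$, and let $P_n\in\mathcal P(\theta_n)$ be arbitrary.*

*(i) We have $\inf_{\theta\in\Theta}\inf_{P\in\mathcal P(\theta)}P(\phi\in CS(1/2))\to1$ and*
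$$
P_n\big(\operatorname{diam}CS(1/2)\le C/\sqrt\ell\big)\to1 .
$$

*(ii) If also $d/\ln n\to\infty$, then $CS(\hat\sigma)$ has the same coverage property, and for every $\epsilon>0$,*
$$
P_n\big(\operatorname{diam}CS(\hat\sigma)\le2(1+\epsilon)r_n\big)\to1 .
$$

In case (ii), the midpoint of the convex hull of $CS(\hat\sigma)$ is within $(1+\epsilon)r_n$ of the true value with probability tending to one. So the constant in both parts of Theorem 3.2 is exact. Theorem 3.2(i) concerns rational expectations, whereas Theorem 3.3 covers all admissible beliefs. A robust confidence set thus gains nothing, to first order, when beliefs happen to be correct.

**Example 3.1** (*Reference Groups and Diffuse Networks*). Let $d,n/d\to\infty$. Suppose that the players form disjoint, fully connected groups of size $d+1$. Each block of $A$ has eigenvalue $1$ on the constants and $-1/d$ on their orthogonal complement. Hence $\gamma_i\to1/(1-b)$ and
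$$
r_n\sim\frac{(1-b)\,|\phi_0|\,t\,\sigma}{\tau\sqrt{2\ln(n/d)}}.
$$
Suppose instead that the largest number of common neighbors of two distinct players is $o(d)$. Then the rows of $A^2$, and hence those of $G-A=bA^2(I-bA)^{-1}$, have Euclidean norm $o(d^{-1/2})$. So $\gamma_i\to1$ uniformly, and the same formula holds without the factor $1-b$. In both cases, halving $r_n$ requires raising $n/d$ to the fourth power.

## 4. Conclusion

In the game studied here, the belief restriction of KS either amounts to rational expectations about neighbors ($\kappa=0$) or limits inference on a nonzero interaction parameter to a logarithmic rate ($\kappa>0$). With finitely supported covariates and $d,n/d\to\infty$, the limit is attained by moment inequalities that use the sharp allowance and focus on extreme neighborhoods.

The results have limits. The lower bounds do not concern tests of $\phi=0$. They also rely on independent covariates and comparable neighborhood sizes, and say nothing about designs in which neighborhoods differ systematically, such as treatments assigned by group. The upper bound does not allow players who are exempt from Assumption 2.2. Finally, when $d=O(\ln n)$ we determine the rate but not the constant.

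## Appendices

We use the Berry–Esseen theorem for independent summands and the standard forms of the Hoeffding, Bernstein, McDiarmid, Efron–Stein and Pinsker inequalities (see Boucheron, Lugosi and Massart, 2013). Whenever $|e_i|\le1$ for all $i$, the solution of (2.3) lies in $[p_*,1-p_*]^n$ for a constant $p_*>0$. Inequalities and absolute values for vectors and matrices are entrywise.

### A. Auxiliary Results

For $r\ge1$, the matrix $A^r$ is stochastic. Its entries are averages of entries of $A$, so they are at most $1/d$. Symmetry gives $d_i(A^r)_{ij}=d_j(A^r)_{ji}$, so its column sums are at most $K$. Hence $\|A^r\|_2\le\sqrt K$.

Put $H_0=\sum_{r\ge0}\omega^rA^{r+1}$ and $H=H_0+H_0^2$. Since $|b|\le\omega$, we obtain
$$
|G_{ij}|\le H_{ij}\le \frac Cd,\qquad\sum_j(H_{ij}+H_{ji})\le C,\qquad\sum_jH_{ij}^2\le \frac Cd,\qquad\|(I-\omega A)^{-1}\|_2\le C. \tag{A.1}
$$
Also, $A=G(I-bA)$ gives $\gamma_i\ge1/(1+\sqrt K)$. Thus $c\le\gamma_i\le C$ and $U_n^2\asymp\ln(n/d)$.

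The series $G=\sum_{r\ge0}b^rA^{r+1}$ shows that $\gamma_i$ is Lipschitz in $b$, uniformly in $i$ and $n$. Therefore evaluating $U_n$ at $\theta_n\to\theta_0$ in place of $\theta_0$ changes it by a factor $1+o(1)$.

For a general $\theta\in\Theta$, with (2.4) and $G$ evaluated at $\theta$, define
$$
\xi(x)=h(x)-\mu,\qquad\xi_j=\xi(X_j),\qquad z_i=\sqrt{d_i}\,(m_i^\theta-\mu),\qquad\tilde z_i=\sqrt{d_i}\sum_jG_{ij}\xi_j .
$$

**Lemma A.1.** *Suppose that Assumption 2.1 holds. Let $\theta,\vartheta\in\Theta$, and let $p$ solve (2.3) at $\theta$ with $\|e\|_\infty\le C/\sqrt d$. The following statements hold uniformly in $\theta$, $\vartheta$ and $e$.*

*(i) $\|m^\theta-m^\vartheta\|_\infty\le C\|\theta-\vartheta\|$ and $\|Ap-m^\theta\|_\infty\le C/\sqrt d$. The quantities in (2.4) are Lipschitz in $\theta$.*

*(ii) Changing $X_j$ changes $m_i^\theta$ by at most $H_{ij}$, and changes $m_i^\theta-m_i^\vartheta$ by at most $C\|\theta-\vartheta\|H_{ij}$.*

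*(iii) $|\mathsf Ez_i|\le C$ and $\mathsf P(|z_i|>x)\le Ce^{-cx^2}$ for $x\ge0$.*

*(iv) If $d/\ln n\to\infty$, then $\max_i|z_i-\tilde z_i|=O_P(\ln n/\sqrt d)$ and*
$$
\max_i\big(|m_i^\theta-\mu|+|p_i-h(X_i)|+|\sigma_i-\sigma|\big)=O_P\big(\sqrt{\ln n/d}\big).
$$

*Proof.* (i) The vector $m^\theta$ is the fixed point of the map
$$
\Psi(m)_i=\sum_jA_{ij}F(v(X_j)+\phi m_j).
$$
This map, the map in (2.3), and the map defining $\mu$ are $\omega$-contractions in the sup norm. Any point is within $(1-\omega)^{-1}$ times its residual of the fixed point, which gives the claims.

(ii) Let $X$ and $X'$ differ only in coordinate $j$, and put $\delta^\theta=m^\theta(X)-m^\theta(X')$. Then
$$
\delta^\theta=AD^\theta\delta^\theta+g^\theta A_{\cdot j},
$$
where $D^\theta$ is diagonal and
$$
\begin{aligned}
D^\theta_{ll}&=\phi\int_0^1f\big(v(X_l)+\phi m_l^\theta(X')+w\phi\delta_l^\theta\big)\,dw,\\
g^\theta&=F\big(v(X_j)+\phi m_j^\theta(X')\big)-F\big(v(X_j')+\phi m_j^\theta(X')\big).
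\end{aligned}
$$
Since $|D^\theta_{ll}|\le\omega$ and $|g^\theta|\le1$, we get $|\delta^\theta|\le(H_0)_{\cdot j}$. By (i), $D^\theta$ and $g^\theta$ are Lipschitz in $\theta$. Subtracting the equations for $\theta$ and $\vartheta$ gives
$$
|\delta^\theta-\delta^\vartheta|\le\omega A|\delta^\theta-\delta^\vartheta|+C\|\theta-\vartheta\|(AH_0+A)_{\cdot j}.
$$
Iterating this inequality proves the second claim.

(iii) For later use, let the $X_j$ be independent with arbitrary laws $\pi_j$, keeping $\mu$ as defined under $\pi$. By (ii), (A.1) and Efron–Stein, $\operatorname{Var}m_l^\theta\le C/d$. Put $\beta_l=\mathsf Em_l^\theta-\mu$. Taking expectations in $m^\theta=\Psi(m^\theta)$ gives
$$
\beta_l=\sum_jA_{lj}\Big(\int F(v(x)+\phi\mu+\phi\beta_j)\,\pi_j(dx)-\mu\Big)+O(d^{-1/2}). \tag{A.2}
$$
When all $\pi_j=\pi$, this implies $\|\beta\|_\infty\le\omega\|\beta\|_\infty+C/\sqrt d$, so $|\mathsf Ez_i|\le C$. McDiarmid's inequality gives the tail bound.

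(iv) The displayed bound follows from (i), (iii), Hoeffding's inequality for $\sum_jA_{ij}h(X_j)(1-h(X_j))$, and a union bound over $i$.

For the first bound, let $\tilde m=\mu\mathbf 1+G\xi$ and $\zeta_j=\phi f(v(X_j)+\phi\mu)-b$. Since $G=A+bAG$, a Taylor expansion gives
$$
\Psi(\tilde m)_i-\tilde m_i=\sum_{j,l}A_{ij}G_{jl}\zeta_j\xi_l+O(\|G\xi\|_\infty^2).
$$
By Hoeffding's inequality, $\|G\xi\|_\infty^2=O_P(\ln n/d)$. The terms with $j=l$ sum to $O(1/d)$.

For the other terms we use decoupling, as in Rudelson and Vershynin (2013). Their sum is four times the average, over all subsets $M\subset N$, of
$$
\sum_{j\in M}A_{ij}\zeta_jV_j,\qquad V_j=\sum_{l\notin M}G_{jl}\xi_l .
$$
The $\zeta_j$ and $\xi_l$ are bounded and centered. Apply the moment form of Hoeffding's inequality conditionally on $(X_l)_{l\notin M}$, then Minkowski's inequality, and then Hoeffding's inequality to each $V_j$. For $r\ge2$, the $L^r$ norm of the displayed sum is at most
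$$
C\sqrt r\Big(\sum_jA_{ij}^2\|V_j\|_{L^r}^2\Big)^{1/2}\le Cr/d .
$$
Taking $r=2\vee\ln n$ yields $\|\Psi(\tilde m)-\tilde m\|_\infty=O_P(\ln n/d)$. By contraction, $\|m^\theta-\tilde m\|_\infty$ has the same order. ∎

The next lemma shows that extreme neighborhoods are numerous enough, however the neighborhoods overlap.

**Lemma A.2.** *Suppose that the conditions of Theorem 3.3(i) hold. Evaluate all quantities at $\theta_n$, and write $U=U_n$. For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. If $u\to\infty$ and $u\le\min\{(1-\delta)U,\ c_\delta\sqrt d\}$, then with probability tending to one at least $k$ players have $X_i=x_0$ and $z_i\ge(1-\delta)\tau u$. The same holds with $-z_i$ in place of $z_i$.*

*Proof.* Note that $\tau\ge c$ for large $n$. Let $\psi(s)=\ln\mathsf Ee^{s\xi_1}$. Then $\psi(0)=\psi'(0)=0$, $\psi''(0)=\tau^2$, $0\le\psi''\le1$, and $|\psi'''|\le C$. Define
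$$
s_{ij}=\frac{u\sqrt{d_i}\,G_{ij}}{\tau\gamma_i^2},\qquad W_i=\frac{1\{X_i=x_0\}}{\pi(x_0)}\prod_{j\ne i}e^{s_{ij}\xi_j-\psi(s_{ij})}.
$$
We have $|s_{ij}|\le Cu/\sqrt d$ and $\sum_js_{ij}^2=u^2/(\tau^2\gamma_i^2)$. Under the probability $\mathsf P^i$ with density $W_i$, the $X_j$ remain independent. Let
$$
E_i=\Big\{X_i=x_0,\quad z_i\ge(1-\delta)\tau u,\quad\ln W_i\le\frac{(1+\delta)u^2}{2\gamma_i^2}\Big\}.
$$

*Step 1: $\min_i\mathsf P^i(E_i)\to1$ if $c_\delta$ is small.* Apply (A.2) under $\mathsf P^i$. The term $j=i$ contributes $O(1/d)$. For $j\neq i$, the expression in parentheses equals $\psi'(s_{ij})$ plus a term bounded by $\omega|\beta_j|$. Hence $\|\beta\|_\infty\le Cu/\sqrt d$.

Expanding once more, the same expression equals $\tau^2s_{ij}+b\beta_j+O(u^2/d)$. Solving the resulting linear system gives
$$
\beta_i=\tau^2\sum_jG_{ij}s_{ij}+O(u^2/d+d^{-1/2}).
$$
Thus, under $\mathsf P^i$, $z_i$ has mean $\tau u+O(u^2/\sqrt d+1)$ and variance at most $C$.

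Under $\mathsf P^i$, the variance of $\ln W_i$ is at most $Cu^2$, and its mean is
$$
-\ln\pi(x_0)+\sum_{j\ne i}\big(s_{ij}\psi'(s_{ij})-\psi(s_{ij})\big)\le C+\Big(1+\frac{Cu}{\sqrt d}\Big)\frac{u^2}{2\gamma_i^2}.
$$
Since $u\to\infty$, Chebyshev's inequality completes the step.

*Step 2: second moments.* Let $w_i=d^{-1}\exp(-U^2/(2\gamma_i^2))$, so that $\sum_iw_i=1$ by (3.1). Put $Z=\sum_iw_iW_i1_{E_i}$. By Step 1, $\mathsf EZ\to1$. Since $(1+\delta)(1-\delta)^2\le1-\delta$,
$$
w_iW_i1_{E_i}\le d^{-1}e^{-c\delta U^2}. \tag{A.3}
$$
We have $\psi(s+s')-\psi(s)-\psi(s')\le|ss'|$, $\psi\ge0$ and $|\xi|\le1$. So for $l\ne i$,
$$
\mathsf E[W_iW_l]\le e^{R_{il}},\qquad R_{il}=|s_{il}|+|s_{li}|+\sum_j|s_{ij}s_{lj}|.
$$
By (A.1), $\sum_lR_{il}\le CdU^2$. For each $i$, therefore, at most $CdU^3$ indices $l$ have $l=i$ or $R_{il}>1/U$. Using (A.3) for those indices gives
$$
\mathsf EZ^2\le e^{1/U}+CU^3e^{-c\delta U^2}\to1 .
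$$
Hence $Z\to1$ in probability. When $Z\ge1/2$, (A.3) shows that at least $de^{c\delta U^2}/2$ of the events $E_i$ occur. This eventually exceeds $k$, because $\ell\le1+CU^2$.

For $-z_i$, reverse the signs of the $s_{ij}$. ∎

### B. Proofs of the Results in Section 2

**Proof of Proposition 2.1.** Fix $i$ and $X$, and write $P$ and $Q$ for the objective and subjective conditional laws of the neighbors' shocks. Sums and products run over $j\in N(i)$. Let $z_\rho=\Phi^{-1}(\rho)$.

(i) The atoms of $Q$ form a countable set, which is $P$-null. Any Borel set $E$ that avoids them can be split into finitely many pieces of $Q$-probability at most $\rho$, so $P(E)=Q(E)$. Taking $E$ to be the complement of the atoms shows that there are none. Hence $P=Q$.

(ii) Let $q_j=Q(Y_j=1)$. By symmetry between the two actions, it suffices to bound $e_i$ from above. Since $|e_i|\le1$, we may take $d$ large.

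The statistic $V=\sum_j\operatorname{sign}(q_j-p_j)Y_j$ has variance at most $d_i/4$ under both laws. By Chebyshev's inequality, the event $\{V\le\mathsf E_QV-\sqrt{d_i/(4\rho)}\}$ has $Q$-probability at most $\rho$. By (2.2), its $P$-probability is at most $1/2$. But $P(V\le\mathsf E_PV+\sqrt{d_i})\ge3/4$. Therefore
$$
\sum_j|q_j-p_j|=\mathsf E_QV-\mathsf E_PV\le C\sqrt{d_i}.
$$
Let $s_P=\sigma_i\sqrt{d_i}\ge c\sqrt{d_i}$ and $s_Q$ be the standard deviations of $S=\sum_jY_j$ under the two laws. The last bound gives $|s_Q-s_P|\le C$.

Put $x=\mathsf E_QS+s_Qz_\rho-C_1$. By the Berry–Esseen theorem, $Q(S\le x)\le\rho$ for a sufficiently large constant $C_1$ and all large $d$. Hence $P(S\le x)\le(1+\kappa)\rho=\Phi(z_\rho+t)$. A second application of the theorem gives $x\le\mathsf E_PS+s_P(z_\rho+t)+C$. Thus
$$
d_ie_i=\mathsf E_QS-\mathsf E_PS\le ts_P+C.
$$

(iii) Use the strategies $Y_j=1\{v(X_j)+\phi(\bar p_j+e_j)+\eta_j\ge0\}$, whose choice probabilities are $p$. Let $\mathsf Q_i$ have density
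$$
L=\prod_j\Big(1+\frac{e_i}{\sigma_i^2}(Y_j-p_j)\Big)
$$
with respect to $\mathsf P$. Take $c_1=\kappa\rho\,p_*(1-p_*)$ and $d_0$ large. In either case, each factor is positive and has conditional mean one. So $\mathsf Q_i$ is equivalent to $\mathsf P$ and preserves conditional independence.

We have $q_j=p_j+e_ip_j(1-p_j)/\sigma_i^2$, and these numbers average to $\bar p_i+e_i$. The strategies therefore form an equilibrium with errors $e$. It remains to verify (2.2).

Put $s=|e_i|\sqrt{d_i}/\sigma_i$. Then $\mathsf E_PL^2\le e^{s^2}$. In case (a), $s\le\kappa\rho\le1/2$, so
$$
\mathrm{TV}(P,Q)\le\tfrac12(e^{s^2}-1)^{1/2}\le\kappa\rho .
$$

In case (b), suppose that (2.2) fails along a sequence with $d_i\to\infty$. Pass to a subsequence on which $s\to s_0\le t'$. A second-order expansion of $\ln L$ and the central limit theorem show that $\ln L$ converges in law under $P$ to $N(-s_0^2/2,s_0^2)$.

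Let $\chi=\exp(-s_0z_\rho-s_0^2/2)$. Since $z_\rho+t\le0$, we have $\chi\ge1$. For any $E$ with $Q(E)\le\rho$,
$$
P(E)-Q(E)\le(\chi-1)\rho+\mathsf E_P(1-\chi L)_+ .
$$
If $P(E)\le Q(E)$, then $P(E)\le\rho$, so also
$$
Q(E)-P(E)\le(\chi-1)\rho+\mathsf E_P(L-\chi)_+ .
$$
As $L$ is bounded in $L^2$, both expectations converge to their lognormal counterparts, each of which equals $\Phi(z_\rho+s_0)-\chi\rho$. Both right-hand sides thus tend to $\Phi(z_\rho+s_0)-\rho<\kappa\rho$. This is a contradiction. ∎

**Proof of Proposition 2.2.** At $\theta_\phi$, the arguments of $F$ in (2.5) are
$$
v_0(X_i)+\phi_0\mu+\phi(\bar Y_i-\mu)\pm\lambda_i^{KS}.
$$
We have $\operatorname{Var}(\bar Y_i\mid X)\le1/d$ and $\lambda_i^{KS}\le C/\sqrt d$. By Lemma A.1(iv), the two numerators in (2.5) are $1-p_i+o_P(1)$ and $p_i+o_P(1)$, uniformly in $i$ and $\phi$. Both inequalities therefore hold with slack at least $\rho'p_*-o_P(1)$. ∎

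### C. Proofs of the Results in Section 3

Both lower bounds use the following construction. Evaluate all quantities at $\theta_0$. Write $p^0$ for the choice probabilities under $P_0$, and let $m=Ap^0$. Given $T>0$ and $\phi\ne0$ with $\theta_\phi\in\Theta$, set $\Delta=\phi-\phi_0$ and
$$
e_i=-\frac{\Delta}{\phi}(m_i-\mu)1\{|z_i|\le T\},\qquad \mathcal J_T=\frac1d\sum_iz_i^21\{|z_i|>T\}. \tag{C.1}
$$
Then $\sqrt{d_i}\,|e_i|\le|\Delta|T/|\phi|$.

**Claim C.1.** *Let $p$ solve (2.3) at $\theta_\phi$ with the errors (C.1). The product Bernoulli laws with means $p$ and $p^0$ are within total variation distance $C|\Delta|\sqrt{\mathcal J_T}$.*

*Proof.* By construction,
$$
v_\phi(X_i)+\phi(m_i+e_i)=v_0(X_i)+\phi_0m_i+\Delta(m_i-\mu)1\{|z_i|>T\}.
$$
Hence
$$
|p_i-p_i^0|\le\omega\,(A|p-p^0|)_i+C|\Delta|\,d^{-1/2}|z_i|1\{|z_i|>T\}.
$$
By (A.1), $\|p-p^0\|_2^2\le C\Delta^2\mathcal J_T$. The Kullback–Leibler divergence is at most $\sum_i(p_i-p_i^0)^2/(p_i^0(1-p_i^0))$. Pinsker's inequality finishes the proof. ∎

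**Proof of Theorem 3.1.** Take $T=C_1\sqrt\ell$, where $C_1\ge\sqrt K$ is a large constant. If $\ell=d$, then $\mathcal J_T=0$, because $|z_i|\le\sqrt{Kd}$. Otherwise, Lemma A.1(iii) gives
$$
\mathsf E\mathcal J_T\le C(n/d)e^{-cC_1^2\ell}\le C.
$$

Let $|\Delta|\le c_\epsilon/\sqrt\ell$, and recall that $\ell\ge1$. For small $c_\epsilon$, we have $\theta_\phi\in\Theta$, $|\phi|\ge|\phi_0|/2$, and $\sqrt{d_i}\,|e_i|\le c_1$. Case (a) of Proposition 2.1(iii) then yields $P\in\mathcal P(\theta_\phi)$ with the errors (C.1). The law of $X$ is the same under $P$ and $P_0$. So Claim C.1 gives $\mathrm{TV}(P,P_0)\le Cc_\epsilon$, which is at most $\epsilon$ for small $c_\epsilon$.

It follows that $CS$ contains each of the two points $\phi_0\pm c_\epsilon/\sqrt\ell$ with $P_0$-probability at least $1-\alpha-\epsilon$. A union bound completes the proof. ∎

**Proof of Theorem 3.2.** Write $U=U_n$. The assumptions imply
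$$
U\to\infty,\qquad U=o(\sqrt d),\qquad \ln n/\sqrt d=o(U).
$$
For the last statement, use $U^2\ge c\ln n$ when $d\le\sqrt n$, and $\ln n/\sqrt d\le n^{-1/4}\ln n$ otherwise. In particular, $r_n\to0$, so $\theta_{\phi_n}\in\Theta$ and $\phi_n\ne0$ for large $n$.

Choose $\delta>0$ and $t'$ such that $(1-\epsilon)(1+2\delta)t<t'<t$. Use (C.1) with $\phi=\phi_n$ and $T=(1+2\delta)\tau U$. Then
$$
\sqrt{d_i}\,|e_i|\le(1-\epsilon)(1+2\delta)\,t\sigma\,|\phi_0/\phi_n| .
$$
By Lemma A.1(i) and (iv) at $\theta_{\phi_n}$, the corresponding $\sigma_i$ converge to $\sigma$ in probability, uniformly in $i$. So $|e_i|\le t'\sigma_i/\sqrt{d_i}$ for all $i$, on a set of $X$ whose probability tends to one. Off this set, redefine $e=0$. Case (b) of Proposition 2.1(iii) now yields $P_n\in\mathcal P(\theta_{\phi_n})$.

Since $\Delta\to0$, Claim C.1 gives $\mathrm{TV}(P_n,P_0)\to0$ once we show that $\mathcal J_T=O_P(1)$.

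The variable $\tilde z_i$ has variance $\tau^2\gamma_i^2$ and is a sum of independent centered terms bounded by $C/\sqrt d$. We have $U=o(\sqrt d)$ and $(1+\delta)^2>1+2\delta$. So for large $n$, Bernstein's inequality gives
$$
\mathsf P\big(|\tilde z_i|>(1+\delta)\tau U\big)\le2\exp\Big(-\frac{(1+2\delta)U^2}{2\gamma_i^2}\Big)\quad\text{for all }i.
$$
Each moment of $\tilde z_i$ is bounded uniformly in $i$ and $n$. Hölder's inequality, with exponent $1+2\delta$ on the indicator, and (3.1) give
$$
\frac1d\sum_i\mathsf E\big[\tilde z_i^21\{|\tilde z_i|>(1+\delta)\tau U\}\big]\le\frac{C_\delta}{d}\sum_ie^{-U^2/(2\gamma_i^2)}=C_\delta .
$$
By Lemma A.1(iv), $\max_i|z_i-\tilde z_i|\le\delta\tau U$ with probability tending to one. On that event, $|z_i|>T$ implies both $|\tilde z_i|>(1+\delta)\tau U$ and $|z_i|\le2|\tilde z_i|$. Thus $\mathcal J_T=O_P(1)$.

Now apply this result to $\phi_n^\pm=\phi_0\pm(1-\epsilon)r_n$. A valid confidence set contains each of these points with $P_0$-probability at least $1-\alpha-o(1)$, which proves (i).

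For (ii), the two events $\{|\hat\phi-\phi_n^\pm|<(1-\epsilon)r_n\}$ are disjoint. One of them has $P_0$-probability at most $1/2$, and hence probability at most $1/2+o(1)$ under the corresponding $P_n$. Finally, $\|\theta_{\phi_n^\pm}-\theta_0\|\le r_n$. ∎

**Proof of Theorem 3.3.** Note that $\ell\to\infty$.

*Step 1: the scale.* We always have $\sigma_i\le1/2$. In part (ii), Lemma A.1(iv) and conditional independence give $\hat h(x)=h(x)+O_P(\sqrt{\ln n/d})$ at each support point. Consequently,
$$
\frac1n\sum_i(Y_i-\hat h(X_i))^2=\frac1n\sum_i\hat h(X_i)(1-\hat h(X_i))=\sigma^2+O_P\big(\sqrt{\ln n/d}\big).
$$
Hence $\hat\sigma-\sigma\to0$ in probability. By Lemma A.1(iv) again, $\hat\sigma\ge\max_i\sigma_i$ with probability tending to one. Both statements are uniform in $\theta$ and $P\in\mathcal P(\theta)$.

*Step 2: coverage.* Let $\theta=(v,\phi)$ be the true parameter, and put $a=v(x_0)$. By Step 1 and monotonicity, it suffices to verify (3.2) with $\lambda_i(\phi)$ replaced by
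$$
\lambda_i^0=(|\phi|t\sigma_i+\ell^{-1/4})/\sqrt{d_i}.
$$
Condition on $X$, which fixes the sets $S_\pm^\vartheta$. For a player with $X_i=x_0$, a Taylor expansion and Proposition 2.1(ii) give, for large $n$,
$$
\mathsf E[F(a+\phi\bar Y_i+\lambda_i^0)\mid X]\ge F(a+\phi\bar p_i+\lambda_i^0)-\frac Cd\ge p_i+\frac{c\,\ell^{-1/4}}{\sqrt d}.
$$
Here we used $\ell\le d$ and the fact that $f$ is bounded away from zero on compact sets.

For a selected set $S$, changing $Y_j$ changes
$$
\frac1k\sum_{i\in S}\big[F(a+\phi\bar Y_i+\lambda_i^0)-Y_i\big]
$$
by at most $\nu_j=k^{-1}(1\{j\in S\}+\sum_{i\in S}A_{ij})$. We have $\nu_j\le(1+K)/k$ and $\sum_j\nu_j=2$, so $\sum_j\nu_j^2\le C/(d\ell)$.

By McDiarmid's inequality, the second inequality in (3.2) fails with probability at most $e^{-c\sqrt\ell}$. The first is handled symmetrically. The total failure probability is at most $4(C\ell)^{J+1}e^{-c\sqrt\ell}$, which tends to zero.

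*Step 3: the selected neighborhoods are extreme.* From now on, evaluate all quantities at $\theta_n$. Choose $\vartheta\in\Theta_n$ within $1/\ell$ of $\theta_n$, and write $S_\pm=S_\pm^\vartheta$. Let
$$
D_i=\hat z_i^\vartheta-z_i,\qquad D_i^0=\sqrt{d_i}\,\big(m_i^\vartheta-m_i^{\theta_n}-\mathsf E[m_i^\vartheta-m_i^{\theta_n}]\big).
$$
By Lemma A.1(iii) at $\vartheta$ and $\theta_n$, we have $\max_i|D_i-D_i^0|=O_P(1)$.

If $\ell=d$, Lemma A.1(i) gives $|D_i^0|\le C$. Otherwise $n=de^{\ell-1}$. In that case, Lemma A.1(ii) and McDiarmid's inequality give $\mathsf P(|D_i^0|>x)\le2e^{-c\ell^2x^2}$, so
$$
\mathsf E\sum_i(|D_i^0|-1)_+\le Cne^{-c\ell^2}\le Cd.
$$
Since $k\ge d$, in both cases
$$
\max_{|S|=k}\frac1k\sum_{i\in S}|D_i|=O_P(1). \tag{C.2}
$$

Take $\delta$ and $u$ as in Lemma A.2, and put $u'=(1-\delta)\tau u$. With probability tending to one, there is a set $S'$ of $k$ players with $X_i=x_0$ and $z_i\ge u'$. Choose a bijection $i\mapsto i'$ from $S_+$ to $S'$ that fixes their intersection. Then $\hat z_i^\vartheta\ge\hat z_{i'}^\vartheta$, so
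$$
(u'-z_i)_+\le|D_i|+|D_{i'}|.
$$

Let $Z_i=\sqrt{d_i}(\bar Y_i-\mu)$. By Lemma A.1(i), $\mathsf E[|Z_i-z_i|\mid X]\le C$, and $S_+$ depends only on $X$. Combining this with (C.2), and arguing likewise for $S_-$, we obtain
$$
\frac1k\sum_{i\in S_+}(u'-Z_i)_++\frac1k\sum_{i\in S_-}(u'+Z_i)_+=O_P(1). \tag{C.3}
$$

*Step 4: the diameter.* Let $(a',\phi')$ and $(a'',\phi'')$ both satisfy (3.2) on $S_+$ and $S_-$, with $\Delta=\phi'-\phi''>0$. Put
$$
g=a'-a''+\Delta\mu,\qquad\Lambda=(|\phi'|+|\phi''|)t\bar\sigma+2\ell^{-1/4}.
$$
On $S_+$, compare the lower bound in (3.2) for the first pair with the upper bound for the second. On $S_-$, make the opposite comparison. By the mean value theorem, there are weights $f_i^\pm\in[c,C]$ such that
$$
\sum_{i\in S_+}f_i^+\Big(g+\frac{\Delta Z_i-\Lambda}{\sqrt{d_i}}\Big)\le0\le\sum_{i\in S_-}f_i^-\Big(g+\frac{\Delta Z_i+\Lambda}{\sqrt{d_i}}\Big).
$$
If $g\ge0$, the left inequality shows that $\Delta$ times a weighted mean of $Z_i$ over $S_+$ is at most $\Lambda$. If $g<0$, the right inequality shows the same for $-Z_i$ over $S_-$.

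The normalized weights are at most $C/k$. By (C.3), the weighted mean is at least $u'-O_P(1)$ in either case, uniformly over the two pairs. Since $u\to\infty$,
$$
\Delta\le(1+o_P(1))\frac{\Lambda}{(1-\delta)\tau u}. \tag{C.4}
$$

Take $\delta=1/2$ and $u=\min\{U_n/2,\ c_{1/2}\sqrt d\}$, so that $u\ge c\sqrt\ell$ for large $n$. As $\Lambda\le C$, the diameter is at most $C/\sqrt\ell$ with probability tending to one, for either choice of scale. This proves (i).

For (ii), this diameter bound and Step 2 show that all points of $CS(\hat\sigma)$ converge to $\phi_0$, uniformly and in probability. By Step 1, $\Lambda=2|\phi_0|t\sigma+o_P(1)$. Since $U_n=o(\sqrt d)$, we may take $u=(1-\delta)U_n$ in (C.4) for any $\delta\in(0,1)$. Replacing $\theta_n$ by $\theta_0$ changes $\sigma$, $\tau$ and $U_n$ by factors $1+o(1)$. Therefore
$$
\operatorname{diam}CS(\hat\sigma)\le(1+o_P(1))\frac{2r_n}{(1-\delta)^2}.
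$$
Choosing $\delta$ with $(1-\delta)^{-2}<1+\epsilon$ proves (ii). ∎
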